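\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\bproof}{\noindent{Proof.}\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{The critical power utility in a financial market with singular drift and delayed information}
\author{Claude}
\date{Autonomous unpublished manuscript}
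\maketitle

\begin{abstract}
We consider a jump diffusion market in which the drift of the risky asset contains the local time of a process $Y$, and a trader whose information is delayed by $\theta>0$. Agram \& \O ksendal showed that such a delay can make the value for logarithmic utility finite, and they asked what happens for other utility functions.

Suppose that the coefficients are constant, that the local time and the jumps push the price upwards, and that $Y$ has a nondegenerate Brownian part and does not start at the level of the local time. We prove that there is a critical exponent $p^*\in(0,1)$ such that, for every delay, the value for the utility $x^p$ is finite if $0<p<p^*$ and infinite if $p^*<p<1$. The exponent depends only on the strength $\kappa$ of the singular drift relative to the volatilities, and on whether the price jumps. It lies between $1/(1+\kappa^2)$ and $1/\kappa^2$, and it equals $1/\kappa^2$ when $\kappa$ exceeds an absolute constant. For $0<p<p^*$ the logarithm of the value has exact order $1/\theta$ as $\theta\to0$. For logarithmic utility of terminal wealth the value is asymptotic to an explicit multiple of $\theta^{-1/2}$.

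For bounded random coefficients, with nondegenerate volatility and the same conditions on $Y$, we show that all small powers have finite value. If the trader observes the coefficient of the local time, we also construct an equivalent measure which excludes arbitrage.
\end{abstract}

\section{Introduction}

When the drift of a continuous asset price has a part which is singular with respect to Lebesgue measure, a fully informed trader in a Brownian market can collect that part without risk. See Karatzas \& Shreve \cite[Appendix B]{KS}. Local time drifts arise from the interventions of a large trader, as in Jarrow \& Protter \cite{JP}, and from reflection or skewness of the price. The resulting arbitrages have been analysed more recently by Buckner \textit{et al} \cite{BDH} and Anagnostakis \textit{et al} \cite{ACU}.

Agram \& \O ksendal \cite{AO} observed that a delay $\theta$ in the trader's information changes the picture. Their main results (Theorems 3.2, 3.4 and 4.1 there) say that the optimal consumption and portfolio problem with logarithmic utility has a finite value for $\theta>0$, and that in a special case the value tends to infinity as $\theta\to0$. Their method relies on the additivity of the logarithm, and in Remark 1.2 they leave other utility functions open.

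Delayed information has also been studied in other markets. Fundamental theorems of asset pricing are due to Kabanov \& Stricker \cite{KaS} and Cuchiero \textit{et al} \cite{CKT}. Exponential utility in Gaussian models is treated by Bank \& Dolinsky \cite{BD} and Dolinsky \cite{D1}, and Dolinsky \cite{D2} finds a threshold for the exponential moments of a prescribed delayed hedge. To our knowledge, the question in \cite{AO} has not been answered. We show here that the finiteness theorem extends beyond the logarithm, and we find the power at which it stops.

We use the market of \cite{AO}. Let $B$ be a Brownian motion and $\widetilde N(dt,d\zeta)=N(dt,d\zeta)-\nu(d\zeta)dt$ an independent compensated Poisson random measure. Let $\mathbb F=\{\cf_t\}$ be their augmented filtration. There are two assets on $[0,T]$:
\begin{itemize}
\item A bank account, with price $S_0(t)=\exp\int_0^tr(s)ds$.
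\item A stock, with price given by
\[
dS(t)=S(t^-)\Big[\mu(t)dt+\alpha(t)dL_t+\sigma(t)dB(t)+\int\gamma(t,\zeta)\widetilde N(dt,d\zeta)\Big].
\]
\end{itemize}
Here $L$ is the occupation density, at a level $y$, of the process
\[
Y(t)=\int_0^t\phi(s)dB(s)+Z(t),\qquad Z(t)=\int_0^t\!\int\psi(s,\zeta)\widetilde N(ds,d\zeta).
\]
We work under one of the following two assumptions.
\begin{itemize}
\item[(A)] The coefficients $r,\mu,\alpha,\sigma,\gamma$ are bounded and $\mathbb F$-predictable, $\sigma\ge\sigma_0>0$, $\gamma\ge0$, and $\int\gamma^2d\nu$ is bounded. The functions $\phi,\psi$ are deterministic, $\phi^2+\int\psi^2d\nu$ is bounded, and $|\phi|$ is bounded away from $0$. Finally, $y\ne0$.
\item[(B)] In addition to (A), no coefficient depends on $(t,\omega)$, and $\alpha>0$, $\phi>0$. In this case we put
\[
\kappa=\frac{\alpha}{\sigma\phi}.
\]
\end{itemize}
Write $t_\theta=\max(t-\theta,0)$. The trader's filtration is $\mathbb G=\{\cg_t\}$, where $\cg_t=\cf_{t_\theta}$. A relative consumption rate $c\ge0$ and a fraction $u$ of wealth held in the stock are \emph{admissible} if they are $\mathbb G$-predictable, $\EE\int_0^T(c^2+u^2)dt<\infty$, and $1+u\gamma\ge0$ $\nu$-a.e. The last condition keeps the wealth nonnegative. With $\mathcal E$ denoting the stochastic exponential, the wealth is
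\[
X^{c,u}(t)=e^{-\int_0^tc\,ds}X^u(t),\qquad X^u=S_0\,\mathcal E\Big(\int u\,dR\Big),\qquad dR=\frac{dS(t)}{S(t^-)}-r\,dt .
\]

\begin{problem}
Let $a\ge0$, $b>0$ and $0<p<1$. Decide whether
\[
V_\theta(p)=\sup_{c,u}J(c,u),\qquad J(c,u)=\EE\Big[a\int_0^T\big(c(t)X^{c,u}(t)\big)^pdt+b\,X^{c,u}(T)^p\Big],
\]
is finite, and find its size as $\theta\to0$.
\end{problem}

\noindent We obtain the following answers.

Under (B) there is a number $p^*\in(0,1)$ such that, for all $\theta>0$ and $T>0$, the value is finite for $p<p^*$ and infinite for $p>p^*$ (Theorem \ref{main}). It depends only on $\kappa$ and on whether the price jumps. We have
\[
\frac1{1+\kappa^2}\le p^*\le\frac1{\kappa^2},\qquad\text{and}\qquad p^*=\frac{\sigma^2\phi^2}{\alpha^2}\quad\text{if }\kappa\ge\kappa_0,
\]
where $\kappa_0$ is an absolute constant. Thus the finiteness theorem of \cite{AO} holds for every utility which grows at most like a power below $p^*$. On the other hand, however weak the singular drift and however long the delay, some concave power utility has infinite value. If $Y$ has no Brownian part, then under a standard condition on its local time every positive power has infinite value (Theorem \ref{purejump}).

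Under (B) we also determine the behaviour as $\theta\to0$ for powers in $(0,p^*)$, for the logarithm, and for negative powers (Theorem \ref{rates}). For the logarithm this gives the exact rate in \cite[Theorem 4.1]{AO}, without the restrictions $Y=B$ and $\int\gamma^2d\nu<\sigma^2$ imposed there.

Under (A) the value is finite for all $p$ below a positive number which does not depend on $\theta$ (Theorem \ref{general}). A finite value does not by itself rule out arbitrage, as the Bessel market in \cite[Example 4.6]{KK} shows. We therefore prove absence of arbitrage separately, when $\alpha$ is observed by the trader as in \cite{AO} (Theorem \ref{NA}).

\begin{remark}
We do not decide the case $p=p^*$, and we do not construct optimal portfolios for power utility. The constant $\kappa_0$ is not computed. For $\kappa<\kappa_0$ we identify $p^*$ by a formula involving only Brownian motion (Definition \ref{defL}), but not in closed form. The condition $y\neq0$ cannot be dropped; see Remark \ref{yzero}.
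\end{remark}

\section{Preliminaries}

The letters $C$ and $c_0$ denote large and small positive constants which may change from line to line. Unless stated otherwise, they depend neither on $\theta$ nor on the controls. Since $V_\theta(p)$ is nonincreasing in $\theta$, we assume $\theta\le1$ in all upper bounds. We write $\|\cdot\|$ for $L^2$ norms, in space or in time, and for the operator norm on $L^2(\RR)$.

Let $g_s$ be the centred Gaussian density with variance $s$, and let $e_s(x)=(\pi s)^{-1/4}e^{-x^2/2s}$, so that $\|e_s\|=1$. Direct comparison of the exponents gives
\begin{equation}\label{gauss}
g_s(|x|+|x'|)\le e_s(x)e_s(x')\le2g_{2s}(x-x').
\end{equation}

\subsection{Transition densities and local time}

Assume (A). The increment $Y(t)-Y(s)$ has the density
\[
k_{s,t}(x)=\EE\big[g_{\int_s^t\phi^2}(x-Z(t)+Z(s))\big].
\]
Since $Z(t)-Z(s)$ is centred with variance at most $C(t-s)$, we get, using Jensen's inequality for the lower bound,
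\begin{equation}\label{dens}
c_0(t-s)^{-1/2}e^{-Cx^2/(t-s)}\le k_{s,t}(x)\le C(t-s)^{-1/2},\qquad|k_{s,t}'(x)|\le C(t-s)^{-1}.
\end{equation}
If $\phi=1$, Jensen's inequality gives more precisely $k_{s,t}\ge c_0g_{t-s}$. Since $P(|Z(t)|>|y|/4)\le Ct$, we also have
\begin{equation}\label{dens0}
k_{0,t}(x)+|k'_{0,t}(x)|\le C\qquad\text{for }|x|\ge|y|/2 .
\end{equation}

Let $\delta_\eps$ be a smooth probability density supported in $[-\eps,\eps]$, and put $L^\eps_t=\int_0^t\delta_\eps(Y(s)-y)ds$. Moments of $L^\eps$ are iterated integrals of the densities $k$. By \eqref{dens} and dominated convergence, $L_t^\eps$ converges in $L^2(P)$ to a limit $L_t$ which does not depend on the approximating kernel. This is the local time of \cite{AO}. Moreover,
\begin{equation}\label{mom}
\EE[(L^\eps_t-L^\eps_s)^n]\le C^n\sqrt{n!}\,(t-s)^{n/2},
\end{equation}
uniformly in $\eps$ and in the level. Hence $L$ has a continuous version. In the limit we obtain Kac's moment formula (see \cite{FP}): for an $\cf_s$-measurable function $v\ge0$ of time,
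\begin{equation}\label{kac}
\frac1{n!}\EE\Big[\Big(\int_s^Tv\,dL\Big)^n\Big|\cf_s\Big]=\int_{s<t_1<\dots<t_n<T}k_{s,t_1}(y-Y(s))v(t_1)\prod_{i=2}^nk_{t_{i-1},t_i}(0)v(t_i)\,dt .
\end{equation}
An extra factor $\chi(Y(T))$ on the left produces the factor $\int\chi(y+x)k_{t_n,T}(x)dx$ on the right. The same formula holds when a bounded deterministic drift is added to $Y$, with the densities shifted accordingly.

For $\mathbb G$-predictable $v\ge0$ we have
\begin{equation}\label{proj}
\EE\int_0^Tv\,dL=\EE\int_0^Tv\,\ell\,dt,\qquad\text{where}\quad\ell(t)=k_{t_\theta,t}(y-Y(t_\theta^-))\le C\theta^{-1/2}.
\end{equation}
For elementary $v$ this follows by conditioning $\delta_\eps(Y(t)-y)$ on $\cg_t$ and letting $\eps\to0$. The monotone class theorem gives the general case. The bound on $\ell$ comes from \eqref{dens} for $t>\theta$ and from \eqref{dens0} for $t\le\theta$. In \cite{AO}, $\ell(t)$ is written $\EE[\delta_{Y(t)}(y)|\cg_t]$.

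\begin{remark}\label{yzero}
Suppose (B) holds except that $y=0$. For the deterministic portfolio $u(t)=\eta t^{-1/2}1_{[\eps,T]}(t)$, formulas \eqref{dens} and \eqref{kac} give
\[
\EE\ln X^u(T)\ge(c_0\eta-C\eta^2)\ln(T/\eps)-C .
\]
Taking $\eta$ small and $\eps\to0$, we see that even the logarithmic value is infinite for every delay. In this case the hypothesis $\ell\in L^2(dt\times P)$ of \cite[Theorem 3.2]{AO} fails. The finite value given for $y=0$ in \cite[Section 5]{AO} comes from using $(2\pi\theta)^{-1/2}$ instead of $(2\pi t)^{-1/2}$ for $\ell(t)$ when $t\le\theta$.
\end{remark}

\subsection{An energy estimate}

For a function $w_t(x)$ on $I\times\RR$, where $I$ is a time interval, put
\[
\tn w_I=\max\Big\{\sup_{t\in I}\|w_t\|,\Big(\int_I\|w'_t\|^2dt\Big)^{1/2}\Big\}.
\]
A prime denotes the derivative in $x$. For $w\in H^1=H^1(\RR)$ we have $\|w\|_\infty^2\le\|w\|\|w'\|$. Therefore $\int_I\|w_t\|_\infty^4dt\le\tn w_I^4$, and H\"older's inequality gives
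\begin{equation}\label{GN}
\int_I|v(t)|\,\|w_t\|_\infty dt\le|I|^{1/4}\|v\|_{L^2(I)}\tn w_I .
\end{equation}

Let $\cA(t):H^1\to H^{-1}$, $t\in I$, be a piecewise constant family of bounded operators with
\begin{equation}\label{coer}
\langle\cA(t)w,w\rangle\le-\tfrac14\|w'\|^2+\beta(t)\|w\|^2,\qquad\beta\ge0 .
\end{equation}
By Lions' theorem \cite[Theorem 10.9]{Br}, for $F\in L^2(I;H^{-1})$ and an initial value $w_0\in L^2$, the equation $\dot w=\cA w+F$ has a unique solution in $C(I;L^2)\cap L^2(I;H^1)$. For $F=0$ we call the map from the initial to the final value the \emph{propagator} of $\cA$.

\begin{lemma}\label{energy}
Put $C_*=4\exp(2\int_I\beta\,dt)$.

(i) If $\int_I|\langle F,\chi\rangle|dt\le m\tn\chi_I$ for all $\chi$, then $\tn w_I\le C_*(\|w_0\|+m)$.

(ii) Suppose that $\widetilde\cA$ also satisfies \eqref{coer}, and that
\begin{equation}\label{pert}
|\langle(\cA-\widetilde\cA)(t)w,\chi\rangle|\le\big(\eta\|w'\|^2+d(t)\|w\|^2\big)^{1/2}\big(\eta\|\chi'\|^2+d(t)\|\chi\|^2\big)^{1/2}.
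\end{equation}
Then the two propagators differ in norm by at most $C_*^2(\eta+\int_Id(t)dt)$.
\end{lemma}

\bproof We have $\frac d{dt}\|w\|^2+\frac12\|w'\|^2\le2\beta\|w\|^2+2|\langle F,w\rangle|$. Gronwall's inequality gives $\tn w^2\le\frac12C_*(\|w_0\|^2+2m\tn w)$, and (i) follows. For (ii), take solutions $w,\tilde w$ with the same initial value. Their difference starts at $0$ and has the source $(\cA-\widetilde\cA)\tilde w$. Apply (i) with $m=(\eta+\int_Id)\tn{\tilde w}$, and then apply (i) to $\tilde w$. \fproof

\subsection{A growth constant for Brownian motion}

Fix $\kappa>0$ and let $\mathcal C$ be one of the cones $\RR$ and $[0,\infty)$. In this subsection and in Section 5, $f$ denotes a step function with values in $\mathcal C$, defined on an interval $[0,\tau]$ of arbitrary length. Let $L^B$ be the local time of $B$ at $0$, and let $B(0)=x$ under $\EE_x$. Define the positivity preserving operator $\cT_f$ by
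\[
\langle\cT_fw,\chi\rangle=\int_\RR w(x)\,\EE_x\Big[\exp\Big(\int_0^\tau f\,(dB+\kappa\,dL^B)\Big)\chi(B(\tau))\Big]dx .
\]
It is the propagator of
\[
\cA_fw=\tfrac12w''-fw'+\tfrac12f^2w+\kappa f\,\delta w,\qquad\langle\delta w,\chi\rangle=w(0)\chi(0).
\]
Indeed, with $\delta_\eps$ in place of $\delta$ this is the Feynman--Kac formula for a bounded potential. As $\eps\to0$ the expectations converge, by the uniform integrability given by \eqref{mom}. The propagators converge in norm by Lemma \ref{energy}(ii), because
\begin{equation}\label{moll}
|\langle(\delta_\eps-\delta)w,\chi\rangle|\le2\sqrt\eps\,\|w\|_{H^1}\|\chi\|_{H^1}.
\end{equation}

Since $\kappa fw(0)^2\le\frac12\|w'\|^2+\frac12\kappa^2f^2\|w\|^2$, we have
\begin{equation}\label{crude}
\|\cT_f\|\le\exp\big(\tfrac12(1+\kappa^2)\|f\|^2\big).
\end{equation}
The function $\mathcal N(A)=\sup\{\ln\|\cT_f\|:\|f\|^2\le A\}$ is thus finite. It is nondecreasing and nonnegative. By splitting $[0,\tau]$ we see that it is subadditive. Hence the following limit exists.

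\begin{definition}\label{defL}
The growth constant is
\[
\Lambda=\Lambda_{\mathcal C}(\kappa)=\lim_{A\to\infty}\frac{2\mathcal N(A)}A .
\]
\end{definition}

Put $f_\eps(t)=\eps^{-1}f(t/\eps^2)$ and $\check f(t)=f(\tau-t)$. Brownian scaling and the invariance of $\int P_x\,dx$ under $B\mapsto-B(\tau-\cdot)$ give
\begin{equation}\label{sym}
\langle\cT_fe_{s_1},e_{s_2}\rangle=\langle\cT_{f_\eps}e_{\eps^2s_1},e_{\eps^2s_2}\rangle=\langle\cT_{\check f}\,e_{s_2},e_{s_1}\rangle,\qquad\|f\|=\|f_\eps\|=\|\check f\|.
\end{equation}

The constant $\Lambda$ is an analogue of the joint spectral radius of Rota \& Strang \cite{RS}. The next lemma shows that it can be detected with Gaussian test functions. Together with \eqref{sym}, it plays the role which the theorem of Berger \& Wang \cite{BW} plays for matrices.

\begin{lemma}\label{loop}
If $1\le\lambda<\Lambda$, then
\[
\sup_{f,s_1,s_2}e^{-\lambda\|f\|^2/2}\langle\cT_fe_{s_1},e_{s_2}\rangle=\infty .
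\]
\end{lemma}

\bproof Suppose that the supremum is $M<\infty$. Fix conjugate exponents $q,q'>1$. Let $\|f\|^2\le n$, and split $[0,\tau]$ into intervals $I_1,\dots,I_n$ with $\int_{I_j}f^2\le1$. We decompose the expectation defining $\cT_f$ according to the first interval $I_j$ and the last interval $I_k$ in which $B$ has a zero.

On an interval without zeros the local time is constant. The corresponding operator is dominated by the one with $\kappa=0$, whose norm is at most $\exp(\frac12\int f^2)$. This deals with the paths without zeros, and with the time before $I_j$ and after $I_k$.

Let $\mathcal H$ be the operator on $I_j\cup\dots\cup I_k$, restricted to paths with zeros in both $I_j$ and $I_k$. If $k\le j+1$, then $\|\mathcal H\|\le C$ by \eqref{crude}. Otherwise let $f_1$ be the restriction of $f$ to $I_{j+1}\cup\dots\cup I_{k-1}$, and let $f_2=f1_{I_j\cup I_k}$ on $I_j\cup\dots\cup I_k$. By the reflection principle, the transition kernel of Brownian motion over time $s$, restricted to paths with a zero, is $g_s(|x|+|x'|)$. For $w,\chi\ge0$ of norm one, H\"older's inequality, \eqref{gauss} and \eqref{crude} therefore give
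\[
\langle\mathcal Hw,\chi\rangle\le\langle\cT_{qf_1}e_{|I_j|},e_{|I_k|}\rangle^{1/q}\,\|\cT_{q'f_2}\|^{1/q'}\le M^{1/q}e^{\lambda q\|f_1\|^2/2}e^{(1+\kappa^2)q'}.
\]
We sum over $j\le k$ and use $\lambda q\ge1$. This gives $\|\cT_f\|\le C_qn^2e^{\lambda qn/2}$. Thus $\Lambda\le\lambda q$ for every $q>1$, a contradiction. \fproof

\section{Consumption and portfolio with power utility under delayed information}

\subsection{The case of random coefficients}

We begin with an exponential inequality for delayed integrals against local time.

\begin{lemma}\label{subg}
Assume (A). There is a constant $\lambda_0$, independent of $\theta\in(0,1]$, such that for all $\mathbb G$-predictable $v\ge0$ with $\int_0^Tv^2dt<\infty$,
\[
\EE\exp\Big(\int_0^Tv\,dL-\lambda_0\int_0^Tv^2dt\Big)\le e^{C/\theta}.
\]
\end{lemma}

\bproof Let $I_j=(j\theta/2,(j+1)\theta/2]\cap[0,T]$ and $s_j=\max(j-1,0)\theta/2$. The restriction $v_j$ of $v$ to $I_j$ is $\cf_{s_j}$-measurable. By \eqref{dens} and \eqref{dens0}, $k_{s_j,t}(y-Y(s_j))\le C\theta^{-1/2}$ for $t\in I_j$.

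Split $I_j$ into $n$ intervals, on each of which $v$ has norm $\|v_j\|/\sqrt n$. The ordered times in \eqref{kac} can be distributed among these intervals in at most $4^n$ ways. By the Hardy--Littlewood--Sobolev inequality, convolution with $|t|^{-1/2}$ is bounded from $L^{4/3}$ to $L^4$. Multiplication by a piece of $v$ maps $L^4$ to $L^{4/3}$ with norm $\|v_j\|/\sqrt n$. We apply these two facts alternately, starting from $1_{I_j}$ and pairing with $1_{I_j}$ at the end. Since $\|1_{I_j}\|_{L^4}^2\le\theta^{1/2}$, we get
\[
\frac1{n!}\EE\Big[\Big(\int_{I_j}v\,dL\Big)^n\Big|\cf_{s_j}\Big]\le\Big(\frac{C_1\|v_j\|}{\sqrt n}\Big)^n,\qquad n\geq1.
\]
By the Cauchy--Schwarz inequality, $\sum_{n\ge0}x^n/\sqrt{n!}\le\sqrt2\,e^{x^2}$. Hence
\[
\EE\Big[\exp\Big(2\int_{I_j}v\,dL-4C_1^2\|v_j\|^2\Big)\Big|\cf_{s_j}\Big]\le\sqrt2 .
\]
The interval $I_{j-2}$ ends at $s_j$, so this bound can be iterated over the even $j$, and separately over the odd $j$. The Cauchy--Schwarz inequality gives the lemma with $\lambda_0=2C_1^2$. \fproof

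\begin{theorem}[Small powers]\label{general}
Assume (A). There is $p_0>0$ such that $V_\theta(p)\le e^{C/\theta}$ for all $0<p\le p_0$ and all $\theta\in(0,1]$.
\end{theorem}

\bproof The processes $M_1=\mathcal E(\iint u\gamma\,d\widetilde N)$ and $M_2=\mathcal E(\frac12\int u\sigma\,dB)$ are nonnegative supermartingales, and
\[
X^u(t)\le C\,M_1(t)M_2(t)^2\exp\Big(\|\alpha\|_\infty\int_0^t|u|\,dL-\frac{\sigma_0^2}8\int_0^tu^2ds\Big).
\]
Let $q=p/(1-p)$, with $p$ so small that $6q\le1$ and $24\lambda_0q\|\alpha\|_\infty^2\le\sigma_0^2$. H\"older's inequality with three equal exponents and Lemma \ref{subg} give $\EE[X^u(t)^q]\le e^{C/\theta}$. By Young's inequality,
\[
(cX^{c,u})^p\le c\,e^{-\int_0^tc\,ds}+(X^u)^q,\qquad(X^{c,u})^p\le1+(X^u)^q .
\]
The first term on the right has time integral at most $1$, and the result follows. \fproof

Next we construct a measure under which delayed trading has zero expected return. Measures of this kind are the dual objects in \cite{KaS,CKT}.

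\begin{theorem}[No arbitrage]\label{NA}
Assume (A), let $\theta>0$, and suppose that $\alpha$ is $\mathbb G$-predictable. There is a bounded $\mathbb G$-predictable process $h$ such that the measure $dQ=\mathcal E(\int h\,dB)_T\,dP$ satisfies
\[
\EE_Q\int_0^Tu\,dR=0\qquad\text{for all admissible }u .
\]
Consequently, if $u_n$ are admissible and $X^{u_n}(T)/S_0(T)\ge1-\eps_n$ a.s.\ with $\eps_n\to0$, then $X^{u_n}(T)/S_0(T)\to1$ in probability. In particular, no admissible portfolio is an arbitrage.
\end{theorem}

\bproof Let $M\ge1$. For $\mathbb G$-predictable $h$ with $|h|\le M$, let $\EE^h$ denote expectation under the corresponding measure. Under this measure $B-\int h\,dt$ is an $\mathbb F$-Brownian motion and $N$ keeps its compensator. The restriction of $h$ to $[t_\theta,t]$ is $\cg_t$-measurable. Hence the identity in \eqref{proj} holds for $\EE^h$ with
\[
\ell^h(t)=k_{t_\theta,t}\Big(y-Y(t_\theta^-)-\int_{t_\theta}^t\phi h\,ds\Big).
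\]
Taking $\mathbb G$-predictable versions of the conditional expectations, define
\[
\Phi(h)(t)=-\frac{\EE^h[\mu(t)-r(t)|\cg_t]+\alpha(t)\ell^h(t)}{\EE^h[\sigma(t)|\cg_t]} .
\]
Use \eqref{dens0} for $t\le\min\{\theta,|y|/(2M\|\phi\|_\infty)\}$, and \eqref{dens} for the other $t$. This gives $|\Phi(h)|\le C(\theta^{-1/2}+\sqrt M)$, which is at most $M$ for large $M$. Fix such an $M$.

The same bounds show that $\ell^h(t)$ is a Lipschitz function of $\int_{t_\theta}^t\phi h\,ds$, uniformly in $t$. Given $\cg_t$, the relative entropy on $\cf_t$ of the measures belonging to $h$ and $\tilde h$ is $\frac12\int_{t_\theta}^t(h-\tilde h)^2ds$. By Pinsker's inequality,
\[
|\Phi(h)(t)-\Phi(\tilde h)(t)|^2\le C_{\theta,M}\int_0^t(h-\tilde h)^2ds .
\]
So $\Phi$ is a contraction for the norm $(\EE\int_0^Te^{-\lambda t}h^2dt)^{1/2}$ when $\lambda$ is large. Let $h$ be its fixed point.

Since $dQ/dP\in L^2(P)$, we have $\EE_Q[(\int_0^Tu^2dt)^{1/2}]<\infty$. The integrals of $u\sigma$ against $dB-h\,dt$ and of $u\gamma$ against $\widetilde N$ are therefore $Q$-martingales. Conditioning on $\cg_t$, we obtain
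\[
\EE_Q\int_0^Tu\,dR=\EE_Q\int_0^Tu\,(\mu-r+\sigma h+\alpha\ell^h)\,dt=0 .
\]
Finally, $\ln(X^u/S_0)\le\int u\,dR$. Hence the nonnegative variable $\ln(X^{u_n}(T)/S_0(T))-\ln(1-\eps_n)$ has $Q$-expectation at most $-\ln(1-\eps_n)$, which tends to $0$. \fproof

\subsection{The case of constant coefficients}

In this subsection we assume (B). Discounting changes $J$ by a bounded factor, so we take $r=0$. Replacing $Y,y,L,\alpha$ by $Y/\phi,\,y/\phi,\,\phi L,\,\alpha/\phi$, we also take $\phi=1$. Admissible portfolios take values in the closed interval $K=\{v:1+v\gamma\ge0\ \nu\text{-a.e.}\}$. We choose
\begin{equation}\label{cone}
\mathcal C=\RR\ \text{ if }\gamma=0\ \nu\text{-a.e.},\qquad\mathcal C=[0,\infty)\ \text{ otherwise}.
\end{equation}
Then $\mathcal C\subset K$, and the projection $\hat v$ of $v\in K$ on $\mathcal C$ satisfies $|v-\hat v|\le C$.

Fix $p\in(0,1)$. Now let $\EE_x$ denote expectation when $Y-y$ starts at $x$. For a deterministic step function $v:[0,\tau]\to K$, define $\cW_v$ by
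\[
\langle\cW_vw,\chi\rangle=\int_\RR w(x)\,\EE_x\big[X^v(\tau)^p\chi(Y(\tau)-y)\big]dx .
\]
Let $\mathcal M_v$ be the Fourier multiplier with symbol
\[
m(v,\xi)=p\mu v+\int\big[(1+v\gamma)^pe^{-i\xi\psi}-1-pv\gamma+i\xi\psi\big]d\nu .
\]
For $z\ge-1$ we have $|(1+z)^p-1|\le|z|$ and $0\le1+pz-(1+z)^p\le\min(z^2,2|z|)$. The integrand is thus bounded by $C\min(\varrho,\varrho^2)$, where $\varrho=|v\gamma|+|\xi\psi|$. By dominated convergence, for every $\eta>0$,
\begin{equation}\label{symbol}
|m(v,\xi)|\le\eta(v^2+\xi^2)+C_\eta,\qquad v\in K,\ \xi\in\RR .
\end{equation}
Consequently the operator
\[
\mathcal B_v=\cA_{p\sigma v}-\tfrac12p\sigma^2v^2+\mathcal M_v
\]
satisfies \eqref{coer} with $\beta=C(1+v^2)$. This remains true, uniformly in $\eps$, when $\delta$ is replaced by $\delta_\eps$.

The propagator of $\mathcal B_v$ is $\cW_v$. For $\alpha=0$ this is the L\'evy--Khintchine formula. The potential $p\alpha v\delta_\eps$ is added by the Feynman--Kac formula, and we let $\eps\to0$ using \eqref{mom} and \eqref{moll}, as for $\cT_f$. In particular, for each fixed $v$ the mollified propagators converge to $\cW_v$ in norm.

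The first step is to show that over short times only the Brownian part matters.

\begin{lemma}\label{compare}
Put $f=p\sigma\hat v$.

(i) For each $A>0$ we have $\|\cW_v-e^{-\|f\|^2/(2p)}\cT_f\|\to0$ as $\tau\to0$, uniformly over all $v$ with $\|f\|^2\le A$.

(ii) If $p\Lambda<1$, then $\|\cW_v\|\le Ce^{-c_0\|v\|^2}$ for all $\tau\le1$ and all $v$.
\end{lemma}

\bproof (i) Where $v=\hat v$, the difference between $\mathcal B_v$ and $\cA_f-f^2/(2p)$ is $\mathcal M_v$. Where $v\ne\hat v$, we have $f=0$ and $|v|\le C$. There the difference also contains the terms $w'$, $w$ and $\delta w$, with bounded coefficients. By \eqref{symbol} and the inequality $w(0)^2\le\|w\|\|w'\|$, condition \eqref{pert} holds for every $\eta>0$ with $d=\eta f^2+C_\eta$. Lemma \ref{energy}(ii) bounds the difference of the propagators by $C_A(\eta+\eta A+C_\eta\tau)$. Let $\tau\to0$ and then $\eta\to0$.

(ii) Choose $A$ with $\mathcal N(A)-A/(2p)\le-2$. By (i) there is $\tau_0>0$ such that $\|\cW_v\|\le e^{-1}$ whenever $\tau\le\tau_0$ and $\|f\|^2=A$. Cut $[0,\tau]$ into at most $1+1/\tau_0$ intervals of length at most $\tau_0$. Cut each of them into pieces with $\int f^2=A$ and one remainder with $\int f^2<A$. By Lemma \ref{energy}(i) each remainder contributes a bounded factor. The number of full pieces is at least $\|f\|^2/A-1-1/\tau_0$. Since $\|v\|^2\le\|\hat v\|^2+C$, the claim follows. \fproof

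We now pass from $L^2$ bounds to expectations. This requires either a pause in trading or a start away from the level $y$.

\begin{lemma}\label{window}
Let $p\in(0,1)$ satisfy $p\Lambda<1$, and let $n\ge2$. There is a constant $M\geq1$, independent of $\theta\in(0,1]$, such that
\[
\EE_x[X^v(\tau)^p]\le M
\]
for all $\tau\le\theta$ and all step functions $v:[0,\tau]\to K$, in each of the following cases:
\begin{itemize}
\item[(a)] $x$ is arbitrary and $v(t)=0$ for $t<\theta/n$;
\item[(b)] $x=-y$.
\end{itemize}
\end{lemma}

\bproof Put $A(t)=\int_0^tv^2ds$. Let $X_0$ be the wealth without the local time term, and let $\rho^0_t$ be the density of the measure $\EE_x[X_0(t)^p;\,Y(t)-y\in\cdot\,]$. Its total mass is $\exp\int_0^t\Upsilon(v(s))ds$, where
\[
\Upsilon(v)=-\tfrac12p(1-p)\sigma^2v^2+m(v,0)\le C-c_0v^2 .
\]
By the L\'evy--Khintchine formula, the normalised measure is the law of $x+\sqrt t\,\xi+Z_t^*$. Here $\xi$ is standard normal, and $Z^*_t$ is independent of $\xi$ with mean and variance
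\[
\int_0^t\Big(p\sigma v+\int[(1+v\gamma)^p-1]\psi\,d\nu\Big)ds,\qquad\int_0^t\!\int(1+v\gamma)^p\psi^2d\nu\,ds .
\]
Since $\int_0^t|v|ds\le\sqrt{tA(t)}$, the second moment of $Z_t^*$ is at most $C\sqrt t\,(1+A(t))$. In case (b) the normalised density at a point $z$ with $|z|\le|y|/4$ is therefore at most
\[
g_t(|y|/4)+t^{-1/2}P(|Z^*_t|>|y|/2)\le C(1+A(t)).
\]
In case (a) it is at most $C\theta^{-1/2}$ for $t\ge\theta/n$. Thus in both cases
\begin{equation}\label{free}
\rho^0_t(z)\le C\theta^{-1/2}e^{-c_0A(t)}\qquad\text{if }|z|\le|y|/4\text{ and }v(t)\ne0 .
\end{equation}

Let $\eps\le|y|/4$. Put $X_\eps=X_0\exp(\alpha\int v\,dL^\eps)$, and write the density belonging to $X_\eps$ as $\rho^0_t+w_t$. By Duhamel's formula, $w$ starts at $0$ and solves the mollified equation with the source $p\alpha v\delta_\eps\rho^0$. Cut $[0,\tau]$ into consecutive intervals $I_0,I_1,\dots$, with $\int_{I_j}v^2=1$ except on the last one, where the integral may be smaller. Write $w=\sum_jw^j$, where $w^j$ has the source restricted to $I_j$. By \eqref{free}, \eqref{GN} and Lemma \ref{energy}(i),
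\[
\tn{w^j}_{I_j}\le C\theta^{-1/4}e^{-c_0j}.
\]
For $\eps$ small enough, depending on $v$, Lemma \ref{compare}(ii) holds with a doubled constant for the mollified propagators over the finitely many unions of consecutive $I_j$. We use this to carry $w^j$ to the beginning of $I_k$, apply Lemma \ref{energy}(i) on $I_k$, and sum over $j\le k$. This gives
\[
\tn w_{I_k}\le C\theta^{-1/4}(k+1)e^{-c_0k}.
\]
By the Markov property, \eqref{free} and \eqref{GN},
\begin{align*}
\EE_x[X_\eps(\tau)^p]&=e^{\int_0^\tau\Upsilon(v)ds}+p\alpha\int_0^\tau e^{\int_t^\tau\Upsilon(v)ds}\,v(t)\langle\delta_\eps,\rho^0_t+w_t\rangle\,dt\\
&\le C+C\sum_{k\ge0}\big(e^{-c_0k}+\theta^{1/4}\tn w_{I_k}\big)\le M .
\end{align*}
Fatou's lemma, as $\eps\to0$, completes the proof. \fproof

Our main result is the following.

\begin{theorem}[The critical exponent]\label{main}
Assume (B), and put $p^*=1/\Lambda_{\mathcal C}(\kappa)$ with $\mathcal C$ as in \eqref{cone}.
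\begin{itemize}
\item[(i)] If $0<p<p^*$, then $V_\theta(p)<\infty$ for every $\theta>0$, and $V_\theta(p)\le e^{C/\theta}$ for $\theta\le1$.
\item[(ii)] If $p^*<p<1$, then $V_\theta(p)=\infty$ for every $\theta>0$. This holds already for $c=0$ and deterministic portfolios.
\item[(iii)] We have $p^*<1$ and $1/(1+\kappa^2)\le p^*\le1/\kappa^2$. There is an absolute constant $\kappa_0$ such that $p^*=1/\kappa^2$ for all $\kappa\ge\kappa_0$.
\end{itemize}
\end{theorem}

\bproof Part (iii) follows from Theorems \ref{bounds} and \ref{exact} below, whose proofs do not use the present section.

(i) We may assume that $u$ is an elementary $\mathbb G$-predictable process with finitely many values, all in $K$. Indeed, any admissible $u$ is the limit in $L^2(dt\times P)$ of such processes $u_k$. By \eqref{proj} and the It\^o isometry, $\int u_k\,dR\to\int u\,dR$ in the semimartingale topology. The stochastic exponentials then converge uniformly in probability \cite[Section V.4]{P}, and Fatou's lemma applies.

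Write $J(c,u)=\EE\int_{[0,T]}X^u(t)^p\,\mathsf m(dt)$. The random measure $\mathsf m$ has the density $a(c(t)e^{-\int_0^tc})^p$ and an atom $be^{-p\int_0^Tc}$ at $T$. By H\"older's inequality its total mass is at most $aT^{1-p}+b$.

Choose $n\geq2$ so that $q=pn/(n-1)<p^*$. We average over shifted partitions; a related device is used in \cite[Section 6]{D2}. For $i=0,\dots,n-1$, let $u^{(i)}$ be $0$ on the intervals $(j\theta/n,(j+1)\theta/n]$ with $j\equiv i\pmod n$, and equal to $u$ elsewhere. Wealth is multiplicative over time intervals, so $\prod_iX^{u^{(i)}}=(X^u)^{n-1}$. By H\"older's inequality,
\[
J(c,u)\le\max_i\EE\int_{[0,T]}X^{u^{(i)}}(t)^q\,\mathsf m(dt).
\]
Fix $i$ and cut $[0,T]$ at the times $i\theta/n+k\theta$, $k\ge0$. On each resulting interval $(s,s']$, both $u^{(i)}$ and $\mathsf m$ are $\cf_s$-measurable, and the noise is independent of $\cf_s$. Either $s=0$, or $u^{(i)}$ vanishes during the first $\theta/n$ units of time. Lemma \ref{window}, with exponent $q$, gives
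\[
\EE[X^{u^{(i)}}(t)^q|\cf_s]\le MX^{u^{(i)}}(s)^q,\qquad s\le t\le s' .
\]
We integrate this against $\mathsf m$ on each interval and iterate. The result is $J(c,u)\le C(T/\theta+2)M^{T/\theta+2}$.

(ii) Since $k_{s,t}\ge c_0g_{t-s}$, it follows from \eqref{gauss} that a pause in trading of length $2s$ maps a density $w\ge0$ to at least $c_1\langle w,e_s\rangle e_s$. Here $c_1>0$ does not depend on $s$. By Lemma \ref{loop} with $\lambda=1/p$, there are $f,s_1,s_2$ such that
\[
e^{-\|f\|^2/(2p)}\langle\cT_fe_{s_1},e_{s_2}\rangle\ge3/c_1 .
\]
Put $v=f_\eps/(p\sigma)$. By \eqref{sym} and Lemma \ref{compare}(i), for all small $\eps$,
\[
\langle\cW_ve_{\eps^2s_1},e_{\eps^2s_2}\rangle\ge2/c_1,\qquad\langle\cW_{\check v}\,e_{\eps^2s_2},e_{\eps^2s_1}\rangle\ge2/c_1 .
\]
Consider the cycle consisting of $v$, a pause of length $2\eps^2s_2$, then $\check v$, and a pause of length $2\eps^2s_1$. It lasts a fixed multiple of $\eps^2$, and it maps $e_{\eps^2s_1}$ to at least $4e_{\eps^2s_1}$.

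Let $u=0$ up to time $T/2$. By \eqref{dens}, the density of $Y(T/2)-y$ is at least $c_0\sqrt\eps\,e_{\eps^2s_1}$ for small $\eps$. From $T/2$ on, repeat the cycle as often as time allows, and then stop trading. Since $\int e_{\eps^2s_1}dx\ge c_0\sqrt\eps$, we get
\[
\EE[X^u(T)^p]\ge c_0\,\eps\,4^{c_0/\eps^2}\to\infty\qquad\text{as }\eps\to0 .
\]
\fproof

Comparison with powers gives the following statement for general utilities.

\begin{corollary}
Assume (B), let $\theta>0$, and let $U_1,U_2:[0,\infty)\to[-\infty,\infty)$ be measurable. If $U_i(x)\le C(1+x^p)$ for $i=1,2$ and some $p\in(0,p^*)$, then
\[
\sup_{c,u}\EE\Big[\int_0^TU_1(c(t)X^{c,u}(t))dt+U_2(X^{c,u}(T))\Big]<\infty .
\]
If $U_2(x)\ge c_0x^p-C$ for some $p\in(p^*,1)$, then $\sup_u\EE[U_2(X^u(T))]=\infty$.
\end{corollary}

\subsection{The case when $Y$ has no Brownian part}

By Theorem \ref{main}(iii), $p^*\to0$ as $\phi\to0$. We now treat $\phi=0$. Write $\EE e^{i\xi Y(t)}=e^{-t\Psi(\xi)}$ and suppose that
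\begin{equation}\label{ltcond}
\int_\RR\frac{d\xi}{1+\operatorname{Re}\Psi(\xi)}<\infty .
\end{equation}
Then $L$ exists and is continuous in time. When $Y$ starts at $y$, the inverse $\tau_x$ of $L$ is a subordinator with
\[
\EE e^{-q\tau_x}=e^{-x/\mathsf u(q)},\qquad\mathsf u(q)=\frac1{2\pi}\int_\RR\operatorname{Re}\frac1{q+\Psi(\xi)}\,d\xi .
\]
See Bertoin \cite[Sections II.5 and V.1]{Be}.

\begin{theorem}\label{purejump}
Let the coefficients be as in (B), except that $\phi=0$. Assume \eqref{ltcond} and $P(L_T>0)>0$. Then, for every $p\in(0,1)$, the constant portfolios $u=n$ satisfy $\EE[X^u(T)^p]\to\infty$ as $n\to\infty$.
\end{theorem}

\bproof Since $\phi=0$, we have $\Psi(\xi)=o(\xi^2)$ at infinity. By Fatou's lemma,
\[
n\,\mathsf u(n^2)=\frac1{2\pi}\int_\RR\operatorname{Re}\frac{1}{1+n^{-2}\Psi(n\xi)}\,d\xi\to\infty .
\]
Hence $n^2\tau_{M/n}\to0$ in probability, for every $M>0$. Choose $t_0>0$ so that $Y$ hits $y$ before $T-t_0$ with positive probability. The variable $\tau_{Mn}$ is a sum of $n^2$ independent copies of $\tau_{M/n}$. So $P(\tau_{Mn}\le t_0)\ge2^{-n^2}$ for large $n$, and the strong Markov property gives $P(L_T\ge Mn)\ge c_02^{-n^2}$.

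Write $X^u(T)=X_0e^{\alpha nL_T}$. Since $\gamma\ge0$, the L\'evy--Khintchine formula gives $\EE[X_0^{-p}]\le e^{Cn^2}$. By the Cauchy--Schwarz inequality,
\[
\EE[X^u(T)^p]\ge\frac{(\EE e^{p\alpha nL_T/2})^2}{\EE[X_0^{-p}]}\ge c_0\,4^{-n^2}e^{(p\alpha M-C)n^2}.
\]
It remains to take $M$ large. \fproof

\section{The growth of the value for small delays}

The rate at which the value grows as $\theta\to0$ depends on the sign of the exponent.

\begin{theorem}\label{rates}
Assume (B).
\begin{itemize}
\item[(i)] If $0<p<p^*$, then $c_0/\theta\le\ln V_\theta(p)\le C/\theta$ for all sufficiently small $\theta$.
\item[(ii)] For logarithmic utility,
\[
\lim_{\theta\to0}\sqrt\theta\,\sup_u\EE[\ln X^u(T)]=\frac{\alpha^2\,\EE[L_T]}{4\sqrt\pi\,\sigma^2\phi}>0 .
\]
\item[(iii)] If $p<0$, then $\inf_{\theta>0}\inf_u\EE[X^u(T)^p]>0$. Thus the certainty equivalent for the utility $x^p/p$ stays bounded as $\theta\to0$.
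\end{itemize}
\end{theorem}

\bproof As before, we take $r=0$ and $\phi=1$. The constant in (ii) is invariant under this normalisation. For bounded $u\ge0$,
\begin{equation}\label{logX}
\ln X^u=\alpha\int u\,dL+\int\big[\mu u-\tfrac12\sigma^2u^2-j(u)\big]dt+M^u,
\end{equation}
where $j(u)=\int[u\gamma-\ln(1+u\gamma)]d\nu$ and $M^u$ is a martingale with $\langle M^u\rangle\le C\int u^2dt$. We have $0\le j(u)\le Cu^2$. By dominated convergence, $j(u)\le\eta u^2+C_\eta$ for every $\eta>0$.

(i) Only the lower bound remains. Let $\eta>0$ and $\Delta=H^2\theta\le1$, where $H\ge2$. On a block $(s,s+\Delta]$, use the portfolio
\[
u(t)=\eta\,\theta^{-1/2}\,1_{\{|Y(t_\theta^-)-y|\le\sqrt\theta\}}\,1_{(s+\Delta/2,\,s+3\Delta/4]}(t).
\]
Condition on $\cf_s$ and suppose that $|Y(s)-y|\le\sqrt\Delta$. Let $D=\{|Y(s+\Delta)-y|\le\sqrt\Delta\}$. All integrals below are over the block.

By \eqref{dens} we have $P(D)\ge c_0$, and $c_0/H\le P(u(t)\ne0)\le C/H$ for $t-s\in(\Delta/2,3\Delta/4]$. Hence $\EE\int u^2dt\le C\eta^2H$. Also $\ell(t)\ge c_0\theta^{-1/2}$ whenever $u(t)\ne0$. For such $t$, the probability of $D$ given $Y(t)=y$ is at least $c_0$. The measure $dL$ is carried by $\{Y=y\}$, so the Markov property and \eqref{proj} give
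\[
\EE\Big[1_D\int u\,dL\Big]\ge c_0\,\EE\int u\,\ell\,dt\ge c_0\eta H .
\]
Let $\Xi$ be the factor by which wealth grows on the block. By \eqref{logX},
\[
\EE[1_D\ln\Xi]\ge c_0\eta H-C\eta^2H-C\eta\sqrt H .
\]
Fix $\eta$ small and then $H$ large, both independent of $\theta$. Jensen's inequality on $D$ gives $\EE[1_D\Xi^p]\ge2$.

Now wait until $T/2$ and then use consecutive blocks. Since $P(|Y(T/2)-y|\le\sqrt\Delta)\ge c_0\sqrt\theta$, we obtain $\EE[X^u(T)^p]\ge c_0\sqrt\theta\,2^{\lfloor T/(2H^2\theta)\rfloor}$.

(ii) For every admissible $u$ we have $\ln X^u\le\int u\,dR-\frac12\sigma^2\int u^2dt$. By \eqref{proj}, the value is at most $\EE\int_0^T(\mu+\alpha\ell)^2dt/(2\sigma^2)$. For a lower bound, insert $u=\alpha\ell/\sigma^2$ in \eqref{logX}; this follows the choice of portfolio in \cite[Section 4]{AO}. Since $\EE\int_0^T\ell\,dt=\EE[L_T]$ does not depend on $\theta$, we get, for every $\eta>0$,
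\[
\Big|\sup_u\EE[\ln X^u(T)]-\frac{\alpha^2}{2\sigma^2}\EE\int_0^T\ell^2dt\Big|\le\eta\,\EE\int_0^T\ell^2dt+C_\eta .
\]
On $[0,\theta]$ we have $\ell\le C$. Put $\tilde k_\theta(x)=\sqrt\theta\,k_{0,\theta}(\sqrt\theta x)$ and $O_\theta(x)=\int_0^{T-\theta}k_{0,t}(x)dt$. Then
\[
\sqrt\theta\,\EE\int_\theta^T\ell^2dt=\int_\RR\tilde k_\theta(x)^2\,O_\theta(y-\sqrt\theta x)\,dx .
\]
The characteristic exponent of $Z$ is $o(\xi^2)$ at infinity. So $\tilde k_\theta\to g_1$ in $L^2$, by Plancherel's theorem and dominated convergence. By \eqref{dens}, $O_\theta$ converges uniformly to the bounded continuous function $O_0$, and $O_0(y)=\EE[L_T]>0$. The last display therefore converges to $\|g_1\|^2\EE[L_T]=\EE[L_T]/(2\sqrt\pi)$.

(iii) The event $D_0=\{\sup_{t\le T}|Y(t)|<|y|\}$ has positive probability. Indeed, with positive probability $Z$ has no jump of size larger than $\eps$. It then equals a linear drift plus an independent martingale whose variance tends to $0$ with $\eps$, and $B$ stays close to minus this drift with positive probability.

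On $D_0$ we have $L_T=0$, so $X^u(T)$ equals the wealth $X_0^u(T)$ in the market with $\alpha=0$. That market has an equivalent martingale measure, under which each $X^u_0$ is a supermartingale. Hence the variables $X^u_0(T)$ are bounded in probability, uniformly in $u$ and $\theta$. Choose $M$ with $P(D_0\cap\{X_0^u(T)\le M\})\ge P(D_0)/2$ for all $u$. Then $\EE[X^u(T)^p]\ge M^pP(D_0)/2$. \fproof

\section{The Brownian motion case: the value of $\Lambda$}

It remains to prove Theorem \ref{main}(iii). The results of this section hold for both cones $\mathcal C$.

The strict inequality $\Lambda>1$ comes from portfolios concentrated near a Cantor set of dimension $1/2$. That this dimension is critical for the zeros of Brownian motion with a Cantor drift is known from Antunovi\'c \textit{et al} \cite{ABPR}.

\begin{theorem}\label{bounds}
For all $\kappa>0$ we have $\kappa^2\le\Lambda\le1+\kappa^2$ and $\Lambda>1$.
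\end{theorem}

\bproof The upper bound is \eqref{crude}. If $\kappa>1$, then $w(x)=e^{x-\kappa|x|}$ belongs to $H^1$ and satisfies $\cA_1w=\frac12\kappa^2w$. Taking $f=1$ on long intervals gives $\Lambda\ge\kappa^2$. It remains to prove $\Lambda>1$, which also gives the lower bound for $\kappa\le1$.

Starting from $[0,1]$, repeatedly keep the first and the last quarter of each interval. Stage $n$ consists of $2^n$ intervals of length $4^{-n}$. Let $f=2^n$ on these intervals and $f=0$ elsewhere in $[0,1]$. Put $F(t)=\int_0^tf\,ds$, so that $F(1)=1$. Then
\[
0\le F(t)-F(s)\le4\sqrt{t-s},\qquad s<t .
\]
This is immediate for $t-s\le4^{-n}$. If $4^{-j-1}<t-s\le4^{-j}$ with $j<n$, then $[s,t]$ meets at most two intervals of stage $j$, and each of them has $dF$-mass $2^{-j}$.

The Cameron--Martin theorem turns the weight $\exp(\int f\,dB-\frac12\|f\|^2)$ into the drift $F$. We keep only the quadratic term of the remaining exponential and use Kac's formula:
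\begin{align*}
&e^{-\|f\|^2/2}\langle\cT_fe_1,e_1\rangle\\
&\quad\ge\kappa^2\iint_{s<t}(g_s*e_1)(F(s))\,g_{t-s}(F(t)-F(s))\,(g_{1-t}*e_1)(1-F(t))\,dF(s)dF(t)\\
&\quad\ge c_0\kappa^2\iint_{s<t}\frac{dF(s)dF(t)}{\sqrt{t-s}} .
\end{align*}
For $j<n$, consider the pairs $s<t$ which lie in one interval of stage $j$ but in different intervals of stage $j+1$. They have mass $2^j4^{-j-1}$ and satisfy $(t-s)^{-1/2}\ge2^j$. So the last integral is at least $n/4$.

Choose $n$ so that the left side is at least $4$, and extend $f$ by $0$ to $[0,3]$. By \eqref{gauss}, the new operator maps $e_1$ to at least $2e^{\|f\|^2/2}e_1$. Periodic repetition gives $\Lambda\ge1+2\ln2/\|f\|^2$. \fproof

For a strong singular drift, constant functions $f$ already give the largest growth.

\begin{theorem}\label{exact}
There is an absolute constant $\kappa_0$ such that $\Lambda=\kappa^2$ for all $\kappa\ge\kappa_0$.
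\end{theorem}

\bproof Let $C_0$ be the constant of Lemma \ref{quantile} in the Appendix. Put $\kappa_0=(1+C_0^2)^{1/2}$, let $\kappa\geq\kappa_0$, and fix $\lambda>\kappa^2$. By Lemma \ref{loop} and Theorem \ref{bounds}, it suffices to show that
\begin{equation}\label{goal}
\ln\langle\cT_fe_{s_1},e_{s_2}\rangle\le\tfrac12\lambda\|f\|^2+\pi/\kappa\qquad\text{for all }f,s_1,s_2 .
\end{equation}
We use the splitting of an entropy cost into kinetic energy and Fisher information. It goes back to Nelson \cite{Ne}; see Chen \textit{et al} \cite{CGP} for its form for Schr\"odinger bridges.

Put $U=\frac12f^2+\kappa f\delta_\eps$, and solve
\[
\dot w=\tfrac12w''-fw'+Uw,\quad w_0=e_{s_1};\qquad-\dot\chi=\tfrac12\chi''+f\chi'+U\chi,\quad\chi_\tau=e_{s_2}.
\]
By the Feynman--Kac formula, each solution is a Gaussian function multiplied by an expectation of the form $\EE\exp(\kappa\int f\delta_\eps(\xi_s)ds)$. Here $\xi$ is a Gaussian process which depends affinely on $x$, with slope in $[0,1]$. Thus $\ln w_t$ and $\ln\chi_t$ are strictly concave quadratics plus functions with bounded $x$-derivatives of all orders, including order zero, uniformly in $t$. This justifies the differentiations and integrations by parts below.

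The number $\mathcal Z=\langle w_t,\chi_t\rangle$ does not depend on $t$, and it tends to $\langle\cT_fe_{s_1},e_{s_2}\rangle$ as $\eps\to0$. Put
\[
\rho=w\chi/\mathcal Z,\qquad\Theta=\tfrac12\ln(\chi/w),\qquad v=f+\Theta' .
\]
Then $\rho_t$ is a probability density, and the two equations become
\[
\dot\rho+(\rho v)'=0,\qquad-\dot\Theta=\tfrac14(\ln\rho)''+\tfrac18\big((\ln\rho)'\big)^2+\tfrac12v^2+\kappa f\delta_\eps .
\]
Write $\bar v=\int v\rho\,dx$, $E=\int v^2\rho\,dx$ and $\cI=\int(\rho')^2/\rho\,dx$. It follows that
\[
-\frac d{dt}\int\Theta\rho\,dx=f\bar v+\kappa f\langle\delta_\eps,\rho\rangle-\tfrac12E-\tfrac18\cI .
\]
We have $2\Theta_0=\ln\mathcal Z+\ln(\rho_0/e_{s_1}^2)$ and $-2\Theta_\tau=\ln\mathcal Z+\ln(\rho_\tau/e_{s_2}^2)$. Since relative entropy is nonnegative,
\begin{equation}\label{action}
\ln\mathcal Z\le\int_0^\tau\Big[f\bar v+\kappa f\langle\delta_\eps,\rho\rangle-\tfrac12E-\tfrac18\cI\Big]dt .
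\end{equation}

Put $D=\frac14\cI-\rho(0)^2$. By Lemma \ref{quantile}, $D\geq0$, and there is an absolutely continuous function $G(t)$ with $|G|\le\pi/2$ and $\rho(0)\bar v\le\dot G+C_0\sqrt{DE}$. Since $\bar v^2\le E$,
\[
\Big(\rho(0)+\frac{\bar v}\kappa\Big)^2\le\rho(0)^2+\frac2\kappa\dot G+D+\frac{C_0^2+1}{\kappa^2}E\le\frac14\cI+E+\frac2\kappa\dot G .
\]
With $\vartheta=\kappa^2/\lambda<1$, this gives
\[
f\bar v+\kappa f\rho(0)\le\frac\lambda2f^2+\frac\vartheta2\Big(\frac14\cI+E\Big)+\frac\vartheta\kappa\dot G .
\]
The Cauchy--Schwarz inequality gives $\|\rho\|_\infty\le\frac12\sqrt{\cI}$ and $|\langle\delta_\eps,\rho\rangle-\rho(0)|\le\sqrt\eps\,\cI^{3/4}$. By Young's inequality,
\[
\kappa|f|\sqrt\eps\,\cI^{3/4}\le\tfrac18(1-\vartheta)\cI+C\eps^2f^4 .
\]
Inserting these bounds in \eqref{action}, we obtain $\ln\mathcal Z\le\frac12\lambda\|f\|^2+\pi/\kappa+C\eps^2\int f^4dt$. Letting $\eps\to0$ proves \eqref{goal}. \fproof

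\section{Appendix}

We prove the inequality used in Theorem \ref{exact}. It says that $\rho_t(0)\bar v$ is the derivative of a bounded quantity, up to an error controlled by the distance of $\rho_t$ from a symmetric Laplace density.

\begin{lemma}\label{quantile}
There is an absolute constant $C_0$ with the following property. Let $\rho,v,\bar v,E,\cI,D$ be as in the proof of Theorem \ref{exact}. Then $D\ge0$, and there is an absolutely continuous function $G$ on $[0,\tau]$ with $|G|\le\pi/2$ and
\[
|\rho_t(0)\bar v-\dot G|\le C_0\sqrt{DE}\qquad\text{for a.e. }t .
\]
\end{lemma}

\bproof All constants in this proof are absolute, and integrals and norms in $s$ are over $(0,1)$. Let $x(s)=x_t(s)$ be the quantile function of $\rho_t$. The continuity equation gives $\dot x(s)=v(x(s))$. Hence $\bar v=\int\dot x\,ds$ and $E=\|\dot x\|^2$.

Put $\Pi(s)=\rho(x(s))=1/x'(s)$ and $l=\rho(0)$, and define $s_0$ by $x(s_0)=0$. Then $\Pi(0+)=\Pi(1-)=0$, $\Pi(s_0)=l$ and $\|\Pi'\|^2=\cI$. Therefore
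\begin{equation}\label{deficit}
\int_0^1\big(\Pi'(s)-2l\operatorname{sgn}(s_0-s)\big)^2ds=\cI-4l^2=4D .
\end{equation}
In particular $D\ge0$.

Let $m(s)=\min(s,1-s)$. Let $x_*$ be the quantile function of the density $e^{-2|x|}$, so that $x_*'=1/(2m)$, $x_*(1/2)=0$ and $\int x_*ds=0$. Let $\varpi$ be the multiple of $1_{(1/2,3/4)}-1_{(1/4,1/2)}$ with $\int\varpi x_*ds=1$. Define
\[
\beta=\Big(\int\varpi x\,ds\Big)^{-1},\qquad z=\beta x-x_*,\qquad G=\int\arctan z\,ds .
\]
Since $x'\ge1/\|\rho\|_\infty$, we have $0<\beta\le C\sqrt{\cI}$. The map $t\mapsto x_t$ is Lipschitz into $L^2(0,1)$, because $E$ is bounded in $t$. So $G$ is absolutely continuous. Using $\dot\beta=-\beta^2\int\varpi\dot x\,ds$, we find $\dot G=\int\Gamma\dot x\,ds$, where
\[
\Gamma=\frac\beta{1+z^2}-\beta\,\varpi\int\frac{z+x_*}{1+z^2}\,ds .
\]
By the Cauchy--Schwarz inequality, it suffices to prove
\begin{equation}\label{grad}
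\|\Gamma-l\|\le C_0\sqrt D .
\end{equation}

A dilation of $\rho$ multiplies $l,\beta,\Gamma$ and $\sqrt D$ by the same factor, so we may assume that $l=1$. Since $\int x_*ds=0$, we have $\int x_*(1+z^2)^{-1}ds=-\int x_*z^2(1+z^2)^{-1}ds$. As $x_*\in L^2$, it follows that
\begin{equation}\label{grad2}
\|\Gamma-1\|\le|\beta-1|+C\beta\Big(\|1\wedge z^2\|+\int1\wedge|z|\,ds\Big).
\end{equation}
Let $\eta>0$ be a small absolute constant. If $D\ge\eta$, the right side is at most $C(1+\sqrt{\cI})\le C\sqrt D$, because $\cI=4(1+D)$. So assume that $D<\eta$.

By \eqref{deficit},
\[
|\Pi(s)-2s|\le2\sqrt{Ds}\quad(s\le s_0),\qquad|\Pi(s)-2(1-s)|\le2\sqrt{D(1-s)}\quad(s\ge s_0).
\]
Taking $s=s_0$ gives $|1-2s_0|\le2\sqrt D$. Hence $|\Pi-2m|\le C\sqrt{Dm}$ on all of $(0,1)$. On the interval $\{m\ge C_1D\}$, with $C_1$ large, we therefore have $\Pi\ge m$ and
\[
|x'-x_*'|\le C\sqrt D\,m^{-3/2}.
\]
For small $\eta$ this interval contains $[1/4,3/4]$, which contains $s_0$. Also $|x(s_0)-x_*(s_0)|=|x_*(s_0)|\le C\sqrt D$. Integrating from $s_0$, we get $|x-x_*|\le C\sqrt{D/m}$ on $\{m\ge C_1D\}$.

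In particular $|\beta-1|\le C\sqrt D$. Since $|x_*|\le Cm^{-1/2}$, we obtain $|z|\le C\sqrt{D/m}$ on the same interval. Consequently $1\wedge|z|\le C(1\wedge\sqrt{D/m})$ on all of $(0,1)$. Finally,
\[
\int1\wedge\sqrt{D/m}\,ds\le C\sqrt D,\qquad\int1\wedge(D/m)^2\,ds\le CD .
\]
Inserting these bounds in \eqref{grad2} proves \eqref{grad}. \fproof

\end{document}
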